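\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\la}{\lambda}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{Local Boundary Controllability for the Boussinesq Equation under Critical Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider the Boussinesq equation with one boundary control,
\[
\begin{cases}
\rho y_{tt}=-(\sigma y_{xx})_{xx}+(qy_x)_x-(y^2)_{xx},& t>0,\ x\in(0,l),\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad \sigma(l)y_{xx}(t,l)=u(t),& t>0,
\end{cases}
\]
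where $\rho,\sigma>0$ and $q$ is allowed to be negative. For constant coefficients, the linearized problem is uncontrollable exactly when $P=-ql^2/(\pi^2\sigma)$ is a sum of two distinct nonzero squares. We prove that at such a critical value the nonlinear problem is locally exactly controllable in every time, by controls that are small in $H^1$, if and only if $4$ divides $P$. In the same sense, it is locally controllable in large time for $P=5$, and in no time for infinitely many critical values. For smooth variable coefficients, we give an integral condition on an uncontrollable mode which excludes small-time local controllability. The main tool is a closed formula for the Fourier symbol of the quadratic term.

\section{Introduction}

The ``good'' Boussinesq equation
\begin{equation}\label{gb}
y_{tt}+y_{xxxx}-y_{xx}+(y^2)_{xx}=0
\end{equation}
is the well-posed variant of the long wave model of \cite{B}, and it also describes a nonlinear beam. We refer to \cite{BS} for its Cauchy problem.

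Zhang \cite{Z} studied its distributed control on a periodic domain. Cr\'epeau \cite{C} proved local exact controllability on an interval with one boundary control. Results in spaces of analytic functions are given in \cite{LRR}. Ben Amara and Bouzidi \cite{BB} extended Cr\'epeau's theorem to the variable coefficient problem
\begin{equation}\label{var}
\begin{cases}
\rho(x)y_{tt}=-(\sigma(x)y_{xx})_{xx}+(q(x)y_x)_x-(y^2)_{xx}&\text{in }(0,T)\times(0,l),\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad\sigma(l)y_{xx}(t,l)=u(t)&\text{in }(0,T),
\end{cases}
\end{equation}
under the hypothesis $q\ge0$, which says that the beam is nowhere compressed. This sign allows them to apply the theory of Leighton and Nehari \cite{LN} and to show that every eigenfunction has a nonzero slope at $x=l$.

We ask what becomes of their theorem under compression. An eigenfunction $\phi$ may then satisfy $\phi'(l)=0$. We call it a \emph{hidden mode}. The control acts on it only through the term $(y^2)_{xx}$, and the question is whether this is enough.

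Throughout, $\rho,\sigma,q\in C^\infty[0,l]$ are real and $\rho,\sigma>0$. As in \cite{BB,C}, the state $\mathbf y=(y,y_t)$ is taken in
\[
\E=\mathcal H\times H^1_0(0,l),\qquad \mathcal H=\{y\in H^3(0,l):\ y(0)=y''(0)=y(l)=0\}.
\]
We say that \eqref{var} is \emph{locally controllable in time $T$} if, for every $\eta>0$, any two sufficiently small states of $\E$ are joined by a solution $\mathbf y\in C([0,T];\E)$ with $\|u\|_{H^1(0,T)}\le\eta$. It is \emph{small-time locally controllable} if this holds for all $T>0$. Large controls are not considered here.

For constant coefficients, a rescaling of $t,x,y,u$ turns \eqref{var} into
\begin{equation}\label{con}
\begin{cases}
y_{tt}+y_{xxxx}+Py_{xx}+(y^2)_{xx}=0&\text{in }(0,T)\times(0,\pi),\\
y(t,0)=y_{xx}(t,0)=y(t,\pi)=0,\quad y_{xx}(t,\pi)=u(t)&\text{in }(0,T),
\end{cases}
\end{equation}
where $P=-ql^2/(\pi^2\sigma)$ is the compression in units of Euler's buckling load. Equation \eqref{gb} near a constant state $c$ is also of this form, with $q=1-2c$. Hidden modes exist exactly when $P$ belongs to
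\[
\mathcal N=\{n^2+m^2:\ n,m\in\Z,\ 1\le n<m\}=\{5,10,13,17,20,25,26,\dots\},
\]
and they are then exponentially unstable. Our main result (Theorem \ref{main}) is that
\begin{center}
\emph{Problem \eqref{con} is small-time locally controllable\\ if and only if $P\notin\mathcal N$ or $P\in4\Z$.}
\end{center}
Thus the nonlinearity restores small-time controllability for $P=20,40,52,\dots$, and fails to do so for $P=5,10,13,\dots$. Waiting may or may not help: \eqref{con} is locally controllable in large time for $P=5$, and in no time for infinitely many $P\in\mathcal N$ (Theorem \ref{large}). For variable coefficients we obtain a necessary condition (Theorem \ref{obst}): small-time local controllability forces every hidden mode to satisfy $\int_0^l\phi''\rho^{-3/4}\sigma^{-1/4}dx=0$.

The closest earlier work concerns the critical lengths of the Korteweg--de Vries equation, found by Rosier \cite{R}. Coron and Cr\'epeau \cite{CC} recovered small-time controllability at the cubic order when one direction is lost. Obstructions at the other critical lengths are due to Coron, Koenig and Nguyen \cite{CKN} and to Niu and Xiang \cite{NX}; see also \cite{K}. In contrast with \eqref{con}, that system is always locally controllable in large time \cite{Ce,CeC}. Similar critical sets occur for the linear Kuramoto--Sivashinsky equation \cite{CGM} and for a Boussinesq system of KdV--KdV type \cite{CPR}. Small-time controllability at the \emph{quadratic} order with one scalar control cannot occur in finite dimension \cite{BM1}. It was obtained by Beauchard and Marbach \cite{BM2} for specially designed nonlinearities, and by Beauchard, Marbach and Perrin \cite{BMP} for a bilinear Schr\"odinger equation. We know of no earlier instance with a boundary control, and of no study of \eqref{con} at critical values.

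We borrow several ideas from these papers: the power series method \cite{CC}, the superposition of time-shifted controls \cite{Ce,CeC}, the Fourier transform in time \cite{CKN}, the absorption of remainders by interpolation \cite{BM1}, and controls oscillating where a symbol has a chosen sign \cite{BM2,BMP}. The new ingredient is the analysis of the symbol $\Theta$ of the quadratic term. If $n,m$ have opposite parity, $\Theta$ has one sign at high frequency. Otherwise its leading term vanishes and the boundary layer at the controlled end contributes. Up to a positive factor, $\Theta(\xi)$ then behaves like $-\sin2\pi\sqrt\xi$ for even $n,m$, and like $1+\sin2\pi\sqrt\xi$ for odd $n,m$. Near the zeros of the last function the next order decides, and its sign is that of $\pi^2/6-n^{-2}-m^{-2}$, which is always positive.

Section 2 deals with well-posedness and Section 3 with the symbol. In Section 4 we construct trajectories of the linear problem. Sections 5 and 6 treat the nonlinear problem in small and in large time.

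\section{Operator Setting and Well-posedness}

The operator $\mathcal Ay=\rho^{-1}((\sigma y'')''-(qy')')$, with $y=y''=0$ at both ends, is self-adjoint and bounded below in $L^2(\rho\,dx)$. Its form domain is $H^2\cap H^1_0$. Let $(\Phi_j)_{j\ge1}$ be a real orthonormal basis of eigenfunctions with eigenvalues $\la_j$. Put $\beta_j=\Phi_j'(l)$, and $\omega_j=\sqrt{\la_j}$ when $\la_j>0$. For large $j$,
\[
\omega_j\asymp j^2,\qquad\omega_{j+1}-\omega_j\asymp j,\qquad|\beta_j|\asymp j.
\]
See \cite[Chapter 2]{N} or \cite[Theorem 3.3 and Proposition 3.4]{BB}; the sign of $q$ plays no role in these asymptotics. For \eqref{con} we take
\[
\Phi_j=\sqrt{2/\pi}\,\sin jx,\qquad\la_j=j^4-Pj^2,\qquad\beta_j=\sqrt{2/\pi}\,(-1)^jj.
\]
The \emph{linear problem with source $f$} is \eqref{var} with $f$ in place of $-(y^2)_{xx}$. Its solutions are defined by the equations
\begin{equation}\label{modes}
\ddot y_j+\la_jy_j=\beta_ju+f_j,\qquad y_j=\int_0^l\rho y\Phi_j\,dx,\quad f_j=\langle f,\Phi_j\rangle .
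\end{equation}
We use the Ingham--Haraux theorem \cite{H}: if the gaps of a strictly increasing real sequence $(\alpha_j)_{j\in\Z}$ tend to infinity as $|j|\to\infty$, then $(e^{i\alpha_jt})$ is a Riesz sequence in $L^2(0,T)$ for all $T>0$. Let $\E_0=H^1_0\times H^{-1}$.

\begin{Prop}\label{wp}
Let $T>0$.

{\rm(i)} For $\mathbf y(0)\in\E_0$, $u\in L^2(0,T)$ and $f\in L^2(0,T;H^{-1})$, the solution of the linear problem lies in $C([0,T];\E_0)$ and depends boundedly on the data.

{\rm(ii)} For the coefficients of \eqref{con}, the same holds in $C([0,T];\E)$ if $\mathbf y(0)\in\E$, $u\in H^1(0,T)$, $u(0)=y_{xx}(0,\pi)$ and $f\in L^2(0,T;H^1)$. Moreover, $y_{xx}(t,\pi)=u(t)$ for all $t$.

{\rm(iii)} In both settings the nonlinear problem has at most one solution. For small data it has one, of norm at most $C(\|\mathbf y(0)\|+\|u\|)$.
\end{Prop}

\begin{proof}
Only large $j$ matter. By the Ingham--Haraux theorem, $v\mapsto(\int_0^te^{-i\omega_j\tau}v(\tau)d\tau)_j$ is bounded from $L^2(0,T)$ to $C([0,T];\ell^2)$. By interpolation and duality, $\|y\|_{H^{\pm1}}^2\asymp\sum j^{\pm2}y_j^2$. Duhamel's formula now gives (i).

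For (ii), a function $y$ lies in $\mathcal H$ and has $y''(\pi)=c$ if and only if the numbers $j^3(y_j-c\beta_j/\la_j)$, $j$ large, are square summable. The quantities $Z_j=j\dot y_j+ij\omega_j(y_j-\beta_ju/\la_j)$ satisfy
\begin{equation}\label{Z}
\dot Z_j=i\omega_jZ_j-i\frac{j\beta_j}{\omega_j}\dot u+\sqrt{\frac2\pi}\Big(f(t,0)-(-1)^jf(t,\pi)+\int_0^\pi f_x\cos jx\,dx\Big).
\end{equation}
The bound above applies to $\dot u$, $f(\cdot,0)$ and $f(\cdot,\pi)$, and the last integral lies in $L^2(0,T;\ell^2)$. Hence $(Z_j)\in C([0,T];\ell^2)$.

Finally, $(y,z)\mapsto(yz)_{xx}$ is bounded from $H_0^1\times H_0^1$ to $H^{-1}$ and from $H^3\times H^3$ to $H^1$. So (iii) follows from Gronwall's lemma and the contraction principle.
\end{proof}

If $\phi$ is a real hidden mode with eigenvalue $\la$, then along any solution of \eqref{var}
\begin{equation}\label{hid}
\ddot p+\la p=-\int_0^l\phi''y^2dx,\qquad p(t)=\int_0^l\rho y\phi\,dx .
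\end{equation}
For \eqref{con} no $\beta_j$ vanishes, so hidden modes come only from double eigenvalues. These correspond to the integers $1\le n<m$ with $n^2+m^2=P$, which we call the \emph{pairs} of $P$. To a pair we attach
\begin{equation}\label{phi}
\nu=nm,\qquad\la=-\nu^2,\qquad\phi=\frac1{m^2-n^2}\Big(\frac{\sin nx}n-(-1)^{n+m}\frac{\sin mx}m\Big).
\end{equation}
Different pairs of $P$ have different $\nu$. The residue of $P$ modulo $4$ is $0$ if $n,m$ are even, $2$ if they are odd, and $1$ otherwise.

\section{Spectral Analysis}

When $-s^2$ is not an eigenvalue, define
\begin{equation}\label{psiK}
\psi(s)=\sum_j\frac{\beta_j\Phi_j}{s^2+\la_j},\qquad K(s)f=-\sum_j\frac{\int_0^lf\Phi_j''dx}{s^2+\la_j}\,\Phi_j .
\end{equation}
Thus $\psi$ solves $(\sigma\psi'')''-(q\psi')'+s^2\rho\psi=0$ with $\psi(0)=\psi''(0)=\psi(l)=0$ and $\sigma(l)\psi''(l)=1$.

Except in Lemma \ref{equi}, this section concerns \eqref{con}, a pair $(n,m)$, and the line $s=\nu/2+i\xi$, $\xi\in\R$. This line contains no pole of $\psi$. Indeed, $s^2+\la_j=0$ would give $\xi=0$ and $(2j^2-P)^2=n^4+n^2m^2+m^4$. By a classical theorem \cite[Chapter 4]{M}, the right side is not a square when $nm\neq0$. We can therefore define the continuous even function
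\[
\Theta(\xi)=\int_0^\pi\phi''\,|\psi(\nu/2+i\xi)|^2dx,
\]
the \emph{symbol} of the pair. With principal square roots, put
\[
k=\tfrac12\big(\sqrt{P+2s}+\sqrt{P-2s}\big)=a-ib,\qquad\kappa=\tfrac12\big(\sqrt{P+2s}-\sqrt{P-2s}\big),
\]
where $a,b$ are real. Then $k^2+\kappa^2=P$, $k\kappa=s$ and $s^2+\la_j=(j^2-k^2)(j^2-\kappa^2)$. In particular $k,\kappa\notin\Z$, and
\begin{equation}\label{psi}
\psi=\frac1{\kappa^2-k^2}\Big(\frac{\sin kx}{\sin\pi k}-\frac{\sin\kappa x}{\sin\pi\kappa}\Big).
\end{equation}
With $\jx=1+|\xi|$, we introduce two weights:
\[
g(\xi)=\frac1{\jx|\sin\pi k|},\qquad
G(\xi)=\begin{cases}\jx^{-1}g(\xi)&\text{if }|\sin\pi k|\ge1/2,\\ \jx^{-1/2}g(\xi)&\text{if }|\sin\pi k|<1/2.\end{cases}
\]

\begin{Theo}\label{symbol}
{\rm(i)} If $n+m$ is odd, then $\Theta(\xi)<0$ for large $|\xi|$.

{\rm(ii)} Let $n,m$ be even and $\xi_N^\pm=(N\mp\frac14)^2$. As the integer $N$ tends to infinity, $4N^6\Theta(\xi)\to\pm1$ uniformly for $|\xi-\xi_N^\pm|\le\sqrt N$.

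{\rm(iii)} There is an absolute constant $h_0>0$ such that, if $n,m$ are odd, then $\Theta(\xi)\ge cG(\xi)^2$ for $|\xi|\ge P/h_0$, with $c=c(n,m)>0$.
\end{Theo}

The proof rests on two lemmas. The first holds for variable coefficients.

\begin{Lem}\label{equi}
Let $\gamma>0$, $w\in C[0,l]$ and $\zeta=\rho^{-3/8}\sigma^{-1/8}$. Then
\[
\lim_{|\xi|\to\infty}\frac{\int_0^lw|\psi(\gamma+i\xi)|^2dx}{\int_0^l|\psi(\gamma+i\xi)|^2dx}=\frac{\int_0^lw\zeta^2dx}{\int_0^l\zeta^2dx}.
\]
\end{Lem}

\begin{proof}
By conjugation we may let $\xi\to+\infty$. Put $z=(\xi-i\gamma)^{1/2}=\sqrt\xi+o(1)$ and $\vartheta(x)=\int_0^x(\rho/\sigma)^{1/4}$. By Birkhoff's theorem (\cite[Chapter 2]{N}, recalled in \cite[Section 3]{BB}), the equation for $\psi$ has a basis of solutions
\[
\zeta e^{iz\vartheta},\qquad\zeta e^{-iz\vartheta},\qquad\zeta e^{-z\vartheta},\qquad\zeta e^{z(\vartheta-\vartheta(l))},
\]
up to factors $1+O(1/z)$. Their derivatives are obtained, to the same accuracy, by differentiating the exponentials. Multiply $\psi$ by a scalar so that its coefficients in this basis satisfy $\max|c_i|=1$. The conditions at $0$ give $c_3\pm(c_1+c_2)=o(1)$, and $\psi(l)=0$ gives $|c_4|\le2|c_1|+o(1)$. Hence $|c_1|\ge1/3$ for large $\xi$, and $\psi=2ic_1\zeta\sin(\sqrt\xi\,\vartheta)+o(1)$ in $L^2$. The Riemann--Lebesgue lemma gives the limit.
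\end{proof}

For the second lemma, let
\[
X=2|k|^2+2|\kappa|^2=|P+2s|+|P-2s|,\qquad Y=4\re(k\bar\kappa)=|P+2s|-|P-2s|.
\]
Then $X\ge2P$ and $XY=4P\nu$, so that $0<Y\le2\nu<P$.

\begin{Lem}\label{exact}
Assume that $(-1)^n=(-1)^m=\epsilon$, and put
\begin{gather*}
A(Z)=\frac{Z^2-2P^2}{Z^2-P^2},\qquad B(Z)=\frac{PZ}{Z^2-P^2},\qquad W(\alpha,\beta)=\frac{1-\epsilon\cos\pi\alpha\cos\pi\beta}{\sin\pi\alpha\sin\pi\beta},\\
J(\alpha,\beta;Z)=\frac{A(Z)W(\alpha,\beta)+\epsilon B(Z)}{\alpha\beta}.
\end{gather*}
Then $\Xi:=4|k^2-\kappa^2|^2\,\Theta$ is given by
\begin{equation}\label{Xi}
\Xi=J(k,\bar k;X)+J(\kappa,\bar\kappa;X)-2\re J(k,\bar\kappa;Y).
\end{equation}
\end{Lem}

\begin{proof}
Direct integration gives
\[
\int_0^\pi\phi''\cos zx\,dx=-(1-\epsilon\cos\pi z)\frac{z^2}{\Delta(z)},\qquad\Delta(z)=z^4-Pz^2+\nu^2 .
\]
Let $\{\alpha,\alpha'\}=\{k,\kappa\}$, $\{\beta,\beta'\}=\{\bar k,\bar\kappa\}$ and $Z=2(\alpha\beta+\alpha'\beta')\in\{X,Y\}$. From $\nu=\alpha\alpha'+\beta\beta'$ and $P=\alpha^2+\alpha'^2=\beta^2+\beta'^2$ we obtain
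\[
\Delta(\alpha+\beta)=\alpha\beta\big(3(\alpha+\beta)^2-(\alpha'-\beta')^2\big).
\]
Since $2P\pm Z=(\alpha\pm\beta)^2+(\alpha'\pm\beta')^2$ and $\alpha^2-\beta^2=\beta'^2-\alpha'^2$, we also have $(2P+Z)(\alpha'-\beta')^2=(2P-Z)(\alpha+\beta)^2$. Therefore
\[
(2P+Z)\,\Delta(\alpha+\beta)=4\alpha\beta(\alpha+\beta)^2(P+Z).
\]
The same holds with the signs of $\beta,\beta',Z$ reversed. As $Z\ne\pm P$ and $\Delta(0)\ne0$, it follows that $\Delta(\alpha\pm\beta)\ne0$ and
\[
F_\pm:=\frac{(\alpha\pm\beta)^2}{\Delta(\alpha\pm\beta)}=\pm\frac1{4\alpha\beta}\,\frac{2P\pm Z}{P\pm Z}.
\]
Consequently,
\[
4\int_0^\pi\phi''\frac{\sin\alpha x\,\sin\beta x}{\sin\pi\alpha\,\sin\pi\beta}\,dx=2(F_+-F_-)W(\alpha,\beta)+2\epsilon(F_++F_-)=J(\alpha,\beta;Z).
\]
Expanding $|\psi|^2$ by \eqref{psi} yields \eqref{Xi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{symbol}]
If $n+m$ is odd, then $\int_0^\pi\phi''=-2/(m^2-n^2)$, and (i) follows from Lemma \ref{equi}.

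Now let $n,m$ have the same parity, and let $h=P/\xi>0$ be small. Since $\nu<P/2$, the constants in the $O$ terms below are absolute. Put $R=(k^2-\kappa^2)/2$. Then $\re R>0$ and
\begin{equation}\label{R}
\begin{gathered}
R^2=(\xi-i\nu/2)^2+P^2/4,\qquad\re R\,\im R=-\nu\xi/2,\\
k^2=P/2+R,\qquad\kappa^2=P/2-R .
\end{gathered}
\end{equation}
As $a>0$ and $\im\kappa>0$, we get
\[
k=\sqrt\xi\Big(1+\frac{P-i\nu}{4\xi}+O(h^2)\Big),\qquad\kappa=i\sqrt\xi\Big(1-\frac{P+i\nu}{4\xi}+O(h^2)\Big).
\]
The relation $2ab=-\im R$ gives
\begin{equation}\label{b}
b=\frac\nu{4\sqrt\xi}\,(1+O(h)).
\end{equation}
Also $Y/P=O(h)$ and $e^{-\pi\im\kappa}=O(h^2)$. Hence, up to errors $O(h^2)$,
\begin{gather*}
\frac\xi{|k|^2}=1-\frac h2,\qquad\frac\xi{|\kappa|^2}=1+\frac h2,\qquad\frac\xi{k\bar\kappa}=i,\qquad\cot\pi\bar\kappa=i,\qquad\frac1{\sin\pi\bar\kappa}=0,\\
A(X)=1,\qquad B(X)=\frac h4,\qquad A(Y)=2,
\end{gather*}
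while $B(Y)$ is real and $O(h)$. Let $S=|\sin\pi k|^2$ and $H=\cosh2\pi b$. Then
\[
S=\tfrac12(H-\cos2\pi a),\quad|\cos\pi k|^2=\tfrac12(H+\cos2\pi a),\quad S\re\cot\pi k=\tfrac12\sin2\pi a .
\]
After multiplication by $\xi S$, the three terms of \eqref{Xi} become
\[
\Big(1-\frac h2\Big)\big(1-\epsilon|\cos\pi k|^2\big)+\frac{\epsilon h}4S,\qquad-\epsilon\Big(1+\frac h4\Big)S,\qquad-2\epsilon\sin2\pi a,
\]
up to errors $O(h^2H)$. Adding them, we find
\begin{equation}\label{E}
E:=\xi S\,\Xi=1-\epsilon H-2\epsilon\sin2\pi a-\frac h2\big(1-\epsilon|\cos\pi k|^2\big)+O(h^2H).
\end{equation}
For a fixed pair and $\xi\to\infty$, we have $a=\sqrt\xi+o(1)$, $H\to1$ and
\begin{equation}\label{ThE}
\Theta=(1+o(1))\frac E{16\xi^3S}=(1+o(1))\frac{g^2E}{16\xi}.
\end{equation}
If $\epsilon=1$ and $|\xi-\xi_N^\pm|\le\sqrt N$, then $S\to1/2$ and $E\to\pm2$. This proves (ii).

Let $\epsilon=-1$. Since $2\sin2\pi a-\frac h4\cos2\pi a\ge-2-h^2$, formula \eqref{E} gives
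\[
E\ge(H-1)\Big(1-\frac h4-Ch^2\Big)-\frac{3h}4-Ch^2 .
\]
On the other hand, by \eqref{b},
\[
H-1\ge2\pi^2b^2=\frac{3h}4\cdot\frac{\pi^2/6}{n^{-2}+m^{-2}}\,(1+O(h)).
\]
Now $n^{-2}+m^{-2}\le10/9$ and $9\pi^2/80>1$. So for an absolute $h_0>0$ and all $h\le h_0$ we have $H-1\ge h$ and $E\ge h/8$. In particular $\Theta>0$ for $\xi\ge P/h_0$. If moreover $|\sin\pi k|<1/2$, then $|\sin2\pi a|<\sqrt3/2$, and \eqref{E} gives $E\ge2-\sqrt3-o(1)$ as $\xi\to\infty$. These two lower bounds and \eqref{ThE} prove (iii).
\end{proof}

The following estimates will control the nonlinear remainders.

\begin{Prop}\label{bounds}
For a fixed pair and $s=\nu/2+i\xi$,
\begin{gather}
c\jx^{-1}\le g\le C\jx^{-1/2},\qquad c\jx^{-2}\le g^2\le CG,\label{gG}\\
\|\psi\|_{L^\infty}\le Cg,\qquad\|K\|_{L^2\to L^2}\le C\jx^{1/2}g,\qquad\|K\|_{L^2\to L^\infty}\le C.\label{Kb}
\end{gather}
In particular $\Theta$ is bounded. Moreover, every measurable $v$ satisfies
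\begin{equation}\label{interp}
\Big(\int_\R g|v|\,d\xi\Big)^2+\int_\R\jx g^2|v|^2d\xi\le C\|Gv\|_{L^2}\|\jx v\|_{L^2}.
\end{equation}
\end{Prop}

\begin{proof}
By continuity, it suffices to prove \eqref{gG} and \eqref{Kb} for large $\xi$. By \eqref{b}, $c\xi^{-1/2}\le\sinh\pi b\le|\sin\pi k|\le C$. This gives \eqref{gG} and, with \eqref{psi}, the bound on $\psi$. The operator $K$ is diagonal in the sine basis, with entries of modulus
\[
\frac{j^2}{|s^2+\la_j|}\le\frac C{|j-k||j+k|}\le\frac C{\xi^{1/2}|\sin\pi k|}\le C\xi^{1/2}g .
\]
These entries are also at most $C\min(1,|j-a|^{-2})$, so their sum is bounded. This proves \eqref{Kb}.

The second term of \eqref{interp} is bounded by \eqref{gG} and the Cauchy--Schwarz inequality. In the first term, split the integral at $\jx=L$ and apply the same inequality. The set $|\sin\pi k|\ge1/2$, where $g=\jx G\le2\jx^{-1}$, contributes at most $C(L^{3/2}\|Gv\|+L^{-3/2}\|\jx v\|)$. Its complement, where $g=\jx^{1/2}G\le C\jx^{-1/2}$, contributes at most $C(L\|Gv\|+L^{-1}\|\jx v\|)$. It remains to optimize each bound over $L>0$.
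\end{proof}

\section{Partial Controllability for the Linear Problem}

In this section the coefficients are those of \eqref{con}. Let $M$ be the finite set of all $\pm nm$, where $(n,m)$ runs over the pairs of $P$. For $\mu\in M$, let $\phi_\mu$ and $\Theta_\mu$ be the mode and the symbol of its pair, and put
\[
\ell_\mu(y^0,y^1)=\int_0^\pi(y^1+\mu y^0)\phi_\mu\,dx,\qquad Q_\mu(y)=\iint e^{-\mu t}\phi_\mu''\,y^2\,dx\,dt .
\]
We write $Q=(Q_\mu)_{\mu\in M}$. By \eqref{hid}, every solution of \eqref{con} on $[0,T]$ satisfies
\begin{equation}\label{balance}
Q_\mu(y)=\ell_\mu(\mathbf y(0))-e^{-\mu T}\ell_\mu(\mathbf y(T)).
\end{equation}
Let $\mathcal V\subset\E$ be the common kernel of the $\ell_\mu$. Let $\Pi:\E\to\mathcal V$ be the projection which removes the components of $y^0$ and $y^1$ along the hidden modes.

\begin{Prop}\label{lin}
For every $T>0$, the states reached from $0$ by the linear problem without source, with $u\in H^1(0,T)$ and $u(0)=0$, form the space $\mathcal V$. The control can be chosen as a bounded linear function of the target.
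\end{Prop}

\begin{proof}
Reachable states lie in $\mathcal V$, since $e^{-\mu t}\ell_\mu(\mathbf y(t))$ is constant. Conversely, let $(y^0,y^1)\in\mathcal V$. After subtracting the state reached by $u=y^0_{xx}(\pi)t/T$, we may assume $y^0_{xx}(\pi)=0$ and look for $u\in H^1_0(0,T)$. By \eqref{modes}, we must prescribe the moments of $\dot u$ against $1$, against $e^{\pm\sqrt{-\la}\,t}$ for each eigenvalue $\la\ne0$, and against $t,t^2$ if $0$ is an eigenvalue. The two modes of a double eigenvalue impose the same conditions, because the target is in $\mathcal V$. By \eqref{Z}, the $\ell^2$ norm of the moments is bounded by the norm of the target. So it suffices to show that these functions form a Riesz sequence, and to take the real part of the solution of least norm.

The functions $e^{\pm i\omega t}$, with $\omega^2$ running over the distinct positive eigenvalues, form a Riesz sequence by the Ingham--Haraux theorem. Suppose that a combination $v$ of the finitely many other functions lies in their closed span. Choose $j_0$ with $\sum_{j\ge j_0}2\pi/\omega_j<T/2$, and convolve with the convolution product of the uniform probability measures on $[0,2\pi/\omega_j]$, $j\ge j_0$. This removes all terms with $j\ge j_0$, and it maps the span of the other functions injectively to itself. Linear independence of finitely many exponential monomials on $(T/2,T)$ gives $v=0$. Hence the whole family is a Riesz sequence.
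\end{proof}

We call a real, compactly supported $u\in H^1(\R)$ a \emph{loop} if the solution $y_u$ of the linear problem without source that vanishes for $t\ll0$ also vanishes for $t\gg0$. Then $y_u$ vanishes outside any time interval containing the support of $u$. Write $\hat v(s)=\int_\R e^{-st}v(t)\,dt$. By \eqref{modes}, $\hat y_u=\hat u\,\psi$. Since $\psi$ is even in $s$, Plancherel's theorem gives
\begin{equation}\label{planch}
Q_\mu(y_u)=\frac1{2\pi}\int_\R\Theta_\mu(\xi)\,|\hat u(\mu/2+i\xi)|^2d\xi,\qquad\mu\in M.
\end{equation}
We shall need the following property.
\begin{quote}
$(\mathrm S_T)$ There are finitely many loops $u_i$, supported in disjoint subintervals of $(0,T)$, such that $\min_i\alpha\cdot Q(y_{u_i})<0$ for every nonzero $\alpha\in\R^M$.
\end{quote}

\begin{Theo}\label{loops}
Let $P\in\mathcal N$.

{\rm(i)} If $4$ divides $P$, then $(\mathrm S_T)$ holds for all $T>0$.

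{\rm(ii)} If every $\Theta_\mu$ takes both signs, then $(\mathrm S_T)$ holds for all large $T$.
\end{Theo}

\begin{proof}
Let $I$ be a bounded open interval, let $\chi\in C_c^\infty(I)$ be real and nonzero, and put $v_N=\chi(t)\cos(\xi_N^\pm t)$. Since $\omega_j=j^2+O(1)$, we have $|\xi_N^\pm-\omega_j|\ge c(N+j)$ for large $N$. Integration by parts shows that the state produced by $v_N$ at the end of $I$ has coefficients $O((N+j)^{-p})$ for every $p$. By Proposition \ref{lin}, there are loops $u_N^\pm$ supported in $\bar I$ with $\|u_N^\pm-v_N\|_{H^1}=O(N^{-p})$ for every $p$.

(i) All pairs of $P$ are even. The symbols are bounded and $\hat\chi$ decays rapidly on vertical lines. Hence \eqref{planch} and Theorem \ref{symbol}(ii) give
\begin{equation}\label{lim}
8N^6Q_\mu(y_{u_N^\pm})\longrightarrow\pm\int e^{-\mu t}\chi^2dt\qquad\text{for all }\mu\in M.
\end{equation}
Let $d=|M|$. Choose intervals $I_0<\dots<I_d$ with disjoint closures in $(0,T)$, and functions $\chi_i$ as above, and use the sign $(-1)^i$ on $I_i$. Let $V_i\in\R^M$ be the limits in \eqref{lim}. Suppose that $\alpha\ne0$ and $\alpha\cdot V_i\ge0$ for all $i$. Then the nonzero analytic function $\sum\alpha_\mu e^{-\mu t}$ takes the sign $(-1)^i$ somewhere in $I_i$, so it has at least $d$ real zeros. This is impossible for a sum of $d$ real exponentials. Thus $\min_i\alpha\cdot V_i<0$ on the unit sphere. By compactness, this property survives small perturbations of the $V_i$, and $(\mathrm S_T)$ holds for large $N$.

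(ii) The construction above provides a nonzero loop $u_*$. Given $\mu$ and a sign, choose $\xi_0>0$ such that $\Theta_\mu(\xi_0)$ has this sign and the entire function $\hat u_*$ does not vanish at $\mu/2+i\xi_0$. The convolution of $u_*$ with $e^{\mu t/2}\chi(t/L)\cos\xi_0t$ is a loop. By \eqref{planch}, its $Q_\mu$ has the given sign when $L$ is large. We obtain $2|M|$ loops.

Place translates of them in disjoint intervals tending to $+\infty$, using each loop infinitely often. Translation by $\tau$ multiplies $Q_\mu$ by $e^{-\mu\tau}$. Given $\alpha\ne0$, the smallest $\mu$ with $\alpha_\mu\ne0$ dominates for large $\tau$, so one of the translates satisfies $\alpha\cdot Q<0$. By compactness of the unit sphere, finitely many translates suffice for all $\alpha$.
\end{proof}

\section{Small-Time Controllability for the Nonlinear Problem}

We come to the main result of the paper.

\begin{Theo}\label{main}
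Let $P\in\R$. Problem \eqref{con} is small-time locally controllable, with states in $\E$ and controls small in $H^1$, if and only if $P\notin\mathcal N$ or $P\in4\Z$. If $P\in\mathcal N\cap4\Z$, two small states of norm at most $r$ can be joined in time $T$ with $\|u\|_{H^1}\le C_T\sqrt r$. If $P\in\mathcal N\setminus4\Z$, local null controllability by such controls already fails in small time.
\end{Theo}

By \eqref{balance} and Proposition \ref{wp}, the exponent of $r$ cannot be improved. We first establish three results, one for each residue of $P$ modulo $4$.

\begin{Prop}\label{pos}
If $P\notin\mathcal N$, or if $(\mathrm S_T)$ holds, then \eqref{con} is locally controllable in time $T$, and $\|u\|_{H^1}\le C_T\sqrt r$ for small states of norm at most $r$.
\end{Prop}

\begin{proof}
Let $\mathbf y^0,\mathbf y^T\in\E$ have norm at most $r$, and let $f\in L^2(0,T;H^1)$. Apply the constant control $y^0_{xx}(\pi)$ and correct it by Proposition \ref{lin}. This gives a solution $\mathcal S(\mathbf y^0,\mathbf y^T,f)$ of the linear problem with source $f$, such that $\mathbf y(0)=\mathbf y^0$ and $\Pi\mathbf y(T)=\Pi\mathbf y^T$. The solution and its control are bounded linear functions of the data.

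By $(\mathrm S_T)$ and separation, the vectors $Q(y_{u_i})$ generate $\R^M$ as a convex cone. Write each basis vector and its opposite as a nonnegative combination of them. This yields continuous functions $c_i$ on $\R^M$ with $0\le c_i(\mathbf b)\le C|\mathbf b|$ and $\sum c_i(\mathbf b)Q(y_{u_i})=\mathbf b$. Since the supports are disjoint,
\[
z_{\mathbf b}=\sum_i\sqrt{c_i(\mathbf b)}\,y_{u_i}\qquad\text{satisfies}\qquad Q(z_{\mathbf b})=\mathbf b .
\]
If $P\notin\mathcal N$, put $z_{\mathbf b}=0$. Let $\eta$ be small and $r,|\mathbf b|\le\eta^2$. The equation
\[
y=z_{\mathbf b}+\mathcal S\big(\mathbf y^0,\mathbf y^T,-(y^2)_{xx}\big)
\]
is solved by contraction in a ball of radius $C\eta$ in $C([0,T];\E)$. Its solution $y_{\mathbf b}=z_{\mathbf b}+O(\eta^2)$ is continuous in $\mathbf b$. It solves \eqref{con} with a control of norm $O(\eta)$, and $Q(y_{\mathbf b})=\mathbf b+O(\eta^3)$.

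By \eqref{balance}, the final state is $\mathbf y^T$ as soon as $Q(y_{\mathbf b})=\mathbf b^*$, where $\mathbf b^*_\mu=\ell_\mu(\mathbf y^0)-e^{-\mu T}\ell_\mu(\mathbf y^T)$. This condition is empty if $P\notin\mathcal N$. Take $\eta^2=C_1r$, with $C_1\ge1$ so large that $|\mathbf b^*|\le\eta^2/2$. For small $r$, the map $\mathbf b\mapsto\mathbf b^*+\mathbf b-Q(y_{\mathbf b})$ sends the ball $|\mathbf b|\le\eta^2$ into itself. Brouwer's theorem provides a fixed point.
\end{proof}

Both obstructions start from the same identity. Let $\phi$ be a hidden mode with eigenvalue $\la$, and suppose that a solution goes from $(0,-\delta\phi)$ to $0$ in time $T$. Extend $y$ and $u$ by zero. By \eqref{modes} and \eqref{psiK},
\begin{equation}\label{dec}
\hat y=F_1+F_2+F_3,\qquad F_1=\hat u\,\psi,\quad F_2=K\widehat{y^2},\quad F_3=-\frac{\delta\phi}{s^2+\la}.
\end{equation}

\begin{Theo}\label{obst}
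Let $\rho,\sigma>0$ and $q$ be smooth, and let $\phi$ be a real hidden mode with
\[
\int_0^l\phi''\rho^{-3/4}\sigma^{-1/4}dx>0 .
\]
There are $T_0,\eta>0$ such that, for $T\le T_0$ and $0<\delta\le\eta$, no solution $\mathbf y\in C([0,T];\E_0)$ of \eqref{var} with $u\in L^2(0,T)$ and $\|y\|_{L^\infty}\le\eta$ goes from $(0,-\delta\phi)$ to $0$. In particular, \eqref{var} is not small-time locally controllable, even by controls that are only small in $L^2$.
\end{Theo}

\begin{proof}
Fix $\gamma>0$ with $\gamma^2+\la_j>0$ for all $j$, and let $s=\gamma+i\xi$. Then $|s^2+\la_j|\ge c(1+|\la_j|)^{1/2}$. So $(s^2+\mathcal A)^{-1}$ is uniformly bounded from $L^2$ to $H^2$, and by duality $K(s)$ is uniformly bounded on $L^2$.

Suppose that such a solution exists with $T\le1$, and put $D=\|e^{-\gamma t}y\|_{L^2_{t,x}}$. Then $\|F_2+F_3\|_{L^2_{\xi,x}}\le C(\eta D+\delta)$. By Lemma \ref{equi}, there is $\xi_0$ such that $\int\phi''|F_1|^2dx\ge c\|F_1\|_{L^2}^2$ for $|\xi|\ge\xi_0$. For these $\xi$, with a smaller $c$,
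\[
\int_0^l\phi''|\hat y|^2dx\ge c\|\hat y\|_{L^2}^2-C\|F_2+F_3\|_{L^2}^2 .
\]
For $|\xi|\le\xi_0$ we use $\|\hat y\|_{L^2}^2\le TD^2$. Let $\theta$ solve $\ddot\theta+\la\theta=0$ with $\theta(0)=1$ and $\dot\theta(0)=0$. Then $|\theta-e^{-2\gamma t}|\le CT$ on $[0,T]$. Multiplying \eqref{hid} by $\theta$ and using Plancherel's theorem, we obtain
\[
-\delta\int_0^l\rho\phi^2dx=\iint\theta\,\phi''y^2\,dx\,dt\ge(c-CT-C\eta^2)D^2-C\delta^2 .
\]
This is impossible for small $T$ and $\eta$. The last assertion follows from Proposition \ref{wp}(iii).
\end{proof}

When $n$ and $m$ are odd, the integral in Theorem \ref{obst} vanishes, and only the weak coercivity of Theorem \ref{symbol}(iii) is left. Inequality \eqref{interp} makes it sufficient for controls that are small in $H^1$.

\begin{Prop}\label{odd}
Let $P$ have a pair $(n,m)$ of odd integers, with mode $\phi$ and symbol $\Theta$. There are $T_0,\eta>0$ such that, for $T\le T_0$ and $0<\delta\le\eta$, no solution $\mathbf y\in C([0,T];\E)$ of \eqref{con} with $\|u\|_{H^1}\le\eta$ goes from $(0,-\delta\phi)$ to $0$. If $\Theta>0$ on $\R$, then $T_0$ can be chosen arbitrarily.
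\end{Prop}

\begin{proof}
Fix $T_1>0$ and suppose that such a solution exists with $T\le T_1$. The constants below depend only on $n,m,T_1$. By Proposition \ref{wp}(ii), $u(0)=u(T)=0$. Extend $y,u$ by zero. Proposition \ref{wp}(iii) on $[0,T_1]$ gives $\|y\|_{H^1(\R;H^1_0)}\le C\eta$. We work on the line $s=\nu/2+i\xi$ and put
\[
\|F\|_*=\int_\R\|F\|_{L^\infty_x}d\xi+\Big(\int_\R\jx\|F\|^2_{L^\infty_x}d\xi\Big)^{1/2},\qquad\Lambda=\|\hat y\|_*^2,\qquad D=\|G\hat u\|_{L^2_\xi}.
\]
The quantities $\|\hat y\|_*$, $D$ and $\|\jx\hat u\|_{L^2}$ are all $O(\eta)$.

\emph{Step 1: a bound for the solution.} We have $e^{-\nu t/2}y^2=\chi(t)(e^{-\nu t/2}y)^2$, where $\chi\in C_c^\infty(\R)$ equals $e^{\nu t/2}$ on $[0,T_1]$. Young's convolution inequality and the subadditivity of $\jx^{1/2}$ give $\|\widehat{y^2}\|_*\le C\Lambda$. By \eqref{Kb} and \eqref{interp}, the terms of \eqref{dec} satisfy
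\[
\|F_1\|_*^2\le C\eta D,\qquad\|F_2\|_*\le C\Lambda\le C\eta\|\hat y\|_*,\qquad\|F_3\|_*\le C\delta .
\]
For small $\eta$ the second term can be absorbed, and
\begin{equation}\label{Lam}
\Lambda\le C(\eta D+\delta^2).
\end{equation}

\emph{Step 2: the remainder.} By \eqref{gG} and \eqref{Kb},
\[
\int_\R\|F_1\|_{L^2_x}\|F_2\|_{L^2_x}d\xi\le C\int_\R g^2|\hat u|\,\jx^{1/2}\|\widehat{y^2}\|_{L^2_x}d\xi\le CD\Lambda .
\]
In the expansion of $\iint\phi''|\hat y|^2dx\,d\xi$, the term $|F_2|^2$ contributes $O(\Lambda^2)$, and the terms containing $F_3$ contribute $O(\delta\eta)$. Hence \eqref{balance} and \eqref{Lam} give
\begin{equation}\label{key}
-2\pi\delta\|\phi\|_{L^2}^2=2\pi Q_\nu(y)\ge\int_\R\Theta|\hat u|^2d\xi-C\eta D^2-C\eta\delta .
\end{equation}
If $\Theta>0$ on $\R$, then $\Theta\ge cG^2$ on $\R$ by Theorem \ref{symbol}(iii). In that case \eqref{key} is impossible for small $\eta$, whatever $T_1$ is. This proves the last assertion.

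\emph{Step 3: low frequencies.} In general, take $T_1=1$. Equation \eqref{modes} for $j=1$ gives
\[
(s^2+\la_1)\hat y_1=\beta_1\hat u+O(\Lambda+\delta)
\]
uniformly in $\xi$. Since $|s^2+\la_1|^{-1}\le C\jx^{-2}\le CG$, it follows that $\|y_1\|_{L^2}\le C(D+\Lambda+\delta)$. As $y_1$ is supported in $[0,T]$, we have $|\hat y_1|\le\sqrt T\|y_1\|_{L^2}$. The same equation then yields
\[
|\hat u|\le C(\sqrt T\,D+\Lambda+\delta)\qquad\text{for }|\xi|\le P/h_0 .
\]
By Theorem \ref{symbol}(iii) and \eqref{Lam}, the right side of \eqref{key} is at least $(c-CT-C\eta)D^2-C\eta\delta$. This is a contradiction for small $T$ and $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $P\notin\mathcal N$ or $P\in4\Z$, apply Proposition \ref{pos} and Theorem \ref{loops}(i). If $P\in\mathcal N$ is odd, the mode \eqref{phi} satisfies $\int_0^\pi\phi''<0$, and Theorem \ref{obst} applies to $-\phi$. In the remaining case $P\equiv2\pmod4$, and Proposition \ref{odd} applies.
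\end{proof}

\section{Large-Time Controllability for the Nonlinear Problem}

Among the values excluded by Theorem \ref{main}, both possible behaviors occur.

\begin{Theo}\label{large}
Let $P\in\mathcal N$.

{\rm(i)} If the symbol of every pair of $P$ takes both signs, then \eqref{con} is locally controllable in every sufficiently large time. This is the case for $P=5$.

{\rm(ii)} If $P$ has a pair of odd integers whose symbol is positive on $\R$, then there is no time in which \eqref{con} is locally null controllable by controls small in $H^1$. This is the case for infinitely many $P$.
\end{Theo}

For the last statement we need an arithmetic lemma. The values of $k,\kappa$ at $\xi=0$ are
\[
k_0,\ \kappa_0=\tfrac12\big(\sqrt{n^2+nm+m^2}\pm\sqrt{n^2-nm+m^2}\big).
\]

\begin{Lem}\label{kron}
For all but countably many $\theta\in(0,1)$, there is a sequence of odd integers $n<m$ with $m\to\infty$, $n/m\to\theta$ and $(k_0,\kappa_0)\to(\frac12,-\frac12)$ in $(\R/2\Z)^2$.
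\end{Lem}

\begin{proof}
By homogeneity, $\partial_n(k_0,\kappa_0)=(f_1,f_2)(n/m)$, where $f_1\pm f_2$ are the derivatives of $\sqrt{\theta^2\pm\theta+1}$. These two functions have different complex branch points, so the analytic functions $1,f_1,f_2$ are linearly independent. Their values are therefore rationally independent outside a countable set of $\theta$.

Fix such a $\theta$ and $\eta>0$. By Kronecker's theorem, there is $L$ such that the points $2j(f_1,f_2)(\theta)$, $0\le j\le L$, are $\eta$-dense in $(\R/2\Z)^2$. Take $m$ odd and large, and $n$ odd with $|n-\theta m|\le1$. Replacing $n$ by $n+2j$ changes $(k_0,\kappa_0)$ by $2j(f_1,f_2)(\theta)+O(L^2/m)$. So some $j\le L$ brings this point within $2\eta$ of $(\frac12,-\frac12)$. It remains to let $\eta\to0$, with $m$ so large that $L^2/m\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
The two criteria follow from Theorem \ref{loops}(ii) and Propositions \ref{pos} and \ref{odd}. We verify the examples.

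(i) The only pair of $P=5$ is $(1,2)$. By Theorem \ref{symbol}(i), it suffices to show that $\Theta(0)>0$. Put $w=-3\phi''=\sin x+2\sin2x$. By \eqref{psiK}, $\frac{3\pi}2\psi(1)=f+r$, where
\[
f=\sin x-2\sin2x,\qquad r=\sum_{j\ge3}\frac{3(-1)^jj\sin jx}{j^4-5j^2+1}.
\]
One computes $\int_0^\pi wf^2=-\frac{44}{15}$ and $\|wf\|_{L^2}^2=\frac{35\pi}8$. Also $|w|\le3$ and
\[
\|r\|_{L^2}^2\le\frac\pi2\Big(\frac{81}{37^2}+25\sum_{j\ge4}j^{-6}\Big)<0.11 .
\]
Hence $\int_0^\pi w(f+r)^2\le-\frac{44}{15}+2.46+0.33<0$, that is, $\Theta(0)>0$.

(ii) Take the sequence of Lemma \ref{kron}, with $\theta$ small. Then $\kappa_0/k_0$ has a limit $\tau>0$, which tends to $0$ with $\theta$. We claim that $\Theta>0$ on $\R$ for all but finitely many terms of the sequence.

Otherwise, along a subsequence, there are points $\xi\ge0$ with $\Xi\le0$. By Theorem \ref{symbol}(iii), $\xi\le P/h_0$. Hence $\nu,|s|,X,Y\asymp P$ and $|k|,|\kappa|\asymp\sqrt P$. Since $X\ge2P$ and $Y/P\le2\nu/P\to2\theta/(1+\theta^2)<1$, the values of $A$ and $B$ in \eqref{Xi} are bounded. After a further extraction, one of two cases occurs.

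\emph{Case 1: $\xi/\sqrt P\to\infty$.} By \eqref{R}, $\im k^2=-\im\kappa^2\le-c\xi$. So $\im k\to-\infty$ and $\im\kappa\to+\infty$. The quotients $W(k,\bar k)$, $W(\kappa,\bar\kappa)$, $W(k,\bar\kappa)$ tend to $1,1,-1$, and \eqref{Xi} gives
\[
\Xi=\frac1{2|s|^2}\Big(X\,\frac{X-2P}{X-P}+Y\,\frac{Y+2P}{Y+P}\Big)+o(1/P)\ge\frac cP ,
\]
a contradiction.

\emph{Case 2: $\xi/\sqrt P$ converges.} We have $dk/ds=-\kappa/(k^2-\kappa^2)$ and $d\kappa/ds=k/(k^2-\kappa^2)$, and the second derivatives are $O(P^{-3/2})$. Hence, for some $v\ge0$,
\[
\pi k=\pi k_0-i\tau v+o(1),\qquad\pi\kappa=\pi\kappa_0+iv+o(1).
\]
By the choice of the sequence, the three quotients now tend to $1,1,-W_0$, where
\[
W_0=\frac{1+\sinh v\sinh\tau v}{\cosh v\cosh\tau v}.
\]
Moreover, $X/P\to2$, so that $A(X)-B(X)\to0$. Also $2k\bar\kappa/\nu\to1$ and $Y/P\to Z_0=4\tau/(1+\tau^2)$. Therefore
\[
\frac\nu4\,\Xi\longrightarrow\frac{(2-Z_0^2)W_0-Z_0}{1-Z_0^2}.
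\]
Distinguishing $v\le3$ from $v\ge3$, we get $W_0\ge\min\{(\cosh3)^{-2},\ \tanh3\,\tanh3\tau\}$. For small $\tau$ this is at least $5\tau/2$, independently of $v$, while $Z_0\le4\tau$. So the limit is positive once $\theta$ is small enough. This contradiction proves the claim and the theorem.
\end{proof}

\end{document}
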